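# PRECISE TESTS, WIDE BOUNDS: HOW LONG ROBUST PROPAGATION PRESERVES IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local test of a Markov update leaves a class of compatible kernels. Robust dynamic programming (DP) bounds future risk by allowing a different member of that class at each step, even when the deployed kernel is frozen. We determine how much of a test's precision this relaxation can lose. The setting is a finite state space, a fixed initial law, a loss in $[0,1]$, and separately specified compact convex rows. Suppose all compatible frozen kernels agree on risk to within $\varepsilon$ at every horizon. As $\varepsilon\to0$, the worst-case width of the DP interval passes from zero to one at horizon $(2/\pi+o(1))\ln(1/\varepsilon)$. Below this threshold, we determine the worst-case width up to a factor polynomial in $\ln(1/\varepsilon)$. The upper bound does not depend on the number of states, and the matching example has one uncertain scalar. The threshold is also attained by exact error-count tests of a strictly positive kernel on $O(\ln(1/\varepsilon))$ records. With $N$ states and $6\le N\le H$, the least frozen ambiguity that permits DP width $1/2$ at horizon $H$ is $\exp\{-\Theta(N\ln(1+H/N))\}$.

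## 1 INTRODUCTION

Suppose an evaluator tests a memory update so thoroughly that all update rules consistent with the test have the same failure probability, to within one part in a billion, after any number of updates. The evaluator then runs robust DP to obtain a certificate for 128 updates. The returned interval can still cover more than nine tenths of $[0,1]$. Section 5.1 gives such an example with fifteen states.

This possibility lies between two parts of *Local Tests, Long Horizons* (Anonymous, 2027). That paper characterizes when retained statistics identify a frozen risk exactly. It also shows that its computable bound, which allows time-varying kernels, can exceed the frozen worst case. In those gap examples, however, the frozen risk is itself ambiguous by a constant. They leave open whether a test that nearly identifies the whole risk curve must give a useful DP bound.

We ask three questions. For how long does approximate identification force the DP interval to be narrow? Can an ordinary count test fail as soon as that guarantee ends? How much does a small state space help?

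The first answer is a guarantee lasting $(2/\pi-o(1))\ln(1/\varepsilon)$ steps, where $\varepsilon$ bounds the frozen ambiguity at all horizons from the given initial law. It holds for every finite class with separately specified compact convex rows.

The second answer is that the guarantee cannot be extended. A chain built from two random delays matches our bound up to polynomial factors before the threshold and has DP width tending to one just after it. It can be encoded in the original interface: a clean start, a uniform record query, and exact next-count laws at every input.

The third answer is that a fixed state count limits the amplification of ambiguity to a polynomial in the horizon. The degree must grow linearly with the state count.

The contribution is a worst-case limit on turning identification into certification by robust DP. The examples have no sampling error, so collecting more of the same statistics does not repair them. We make no claim about how often they occur in deployed systems.

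## 2 Related work

Rectangular robust DP is due to Iyengar (2005) and Nilim & El Ghaoui (2005). Frozen and time-varying uncertainty give the same extrema for discounted values (Iyengar, 2005; Grand-Clément et al., 2024) and expected hitting times (Krak et al., 2019). Under irreducibility they also agree on limiting time averages (T'Joens & De Bock, 2021; Sangalli et al., 2026). They can disagree on a marginal at a fixed time (Campos et al., 2004; de Cooman et al., 2009), and on limiting marginals even for regular classes (Sangalli et al., 2026). Škulj (2016) bounds the imprecision of marginals in terms of the imprecision of one transition. Our hypothesis concerns only the frozen risk curve and allows maximal one-step imprecision.

The closest work is Anonymous (2027). Its exact-count example has frozen range $[0,1/2]$ and time-varying maximum one at horizon four. Its one-record example has frozen range $[0,1/4]$ at horizon two and $[0,1]$ at odd horizons. We make the frozen range exponentially small at all horizons simultaneously and find the optimal exponent. Appendix A credits the analytic tools.

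## 3 Model and the two widths

An *instance* consists of a finite state set $\mathcal E$, an initial law $\mu$, a loss $L:\mathcal E\to[0,1]$, and a class of kernels

$$\mathcal C=\{P:\ P(x,\cdot)\in\mathcal Q_x\text{ for every }x\in\mathcal E\}.$$

Each $\mathcal Q_x$ is a nonempty compact convex set of probability vectors. Exact moments, declared supports, and upper tail limits all define classes of this form.

The *frozen width* and the *DP width* at horizon $h$ are

$$W_h=\max_{P\in\mathcal C}\mu P^hL-\min_{P\in\mathcal C}\mu P^hL,$$

$$G_h=\max_{P_1,\dots,P_h\in\mathcal C}\mu P_1\cdots P_hL-\min_{P_1,\dots,P_h\in\mathcal C}\mu P_1\cdots P_hL.$$

Upper and lower robust DP compute the two extrema in $G_h$ exactly. Put $W=\sup_{h\ge1}W_h$. Our object of study is

$$G^*(H,\varepsilon)=\sup\{G_H:\text{ instances with }W\le\varepsilon\}.$$

Throughout, $H$ is a positive integer, $0<\varepsilon<1$, and

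$$m=\frac2\pi\ln\frac1\varepsilon,\qquad J(H,m)=\int_H^m\operatorname{arcosh}(m/u)\,du\quad(H\le m).$$

## 4 How long does identification survive propagation?

**Theorem 1 (Width bound for any number of states).** *If an instance has $W\le\varepsilon$ and $H\le m$, then*

$$G_H\le22(H+1)^4e^{-J(H,m)}.$$

Each state has two generating functions. One records when the state is visited, and the other records the later effect of changing its row. Frozen agreement makes their product small. A time-varying kernel can exploit each factor separately, so the danger is that the factors are large on different parts of a circle. The overlap of two Poisson kernels limits this separation and produces the constant $2/\pi$. Appendix B gives the proof.

## 5 Where the guarantee ends

### 5.1 Two delays can hide a choice from every frozen kernel

A *timer* is a Markov chain on $\{0,\dots,M\}$, with initial law $\nu$ and kernel $R$, in which $0$ is absorbing and is reached almost surely. Let $T,T'$ be independent copies of its absorption time. Counting down realizes any law for $T$ on $\{0,\dots,M\}$.

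The associated *delay chain* has $3M+3$ states, written $w_i$ and $(\sigma,i)$ with $\sigma=\pm1$. It starts at $w_i$ with probability $\nu(i)$ and moves as follows.

- For $i\ne0$, it moves from $w_i$ to $w_j$ with probability $R(i,j)$.
- From $w_0$, it moves to $(\sigma,j)$ with probability $\nu(j)(1+\sigma\theta)/2$. The number $\theta\in[-1,1]$ is the only unknown.
- From $(\sigma,i)$, it moves to $(-\sigma,j)$ with probability $R(i,j)$.

The loss is $(1+\sigma)/2$ at $(\sigma,0)$ and $1/2$ elsewhere. Thus the chain waits, chooses a sign that then flips at each step, and reveals the sign after a second wait.

**Lemma 2 (Widths of a delay chain).** *For every $h\ge1$,*

$$W_h=\big|\mathbb E[(-1)^T\mathbf 1\{T+T'<h\}]\big|,\qquad G_h=\Pr(T+T'<h).$$

The design problem is therefore to keep $T+T'$ short while making it almost uninformative about the parity of $T$.

**A fifteen-state example.** Fix $0<p<1$ and put $q=(1-p)/(1+p)$. Let a timer pass through $\ell$ stages, with one state per stage. Each stage is skipped independently with probability $p$. A stage that is entered lasts a geometric number of steps, with continuation probability $q$. Then

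$$\mathbb Ez^T=\left(p\,\frac{1+qz}{1-qz}\right)^{\ell},\qquad \mathbb E[(-1)^Tz^{T+T'}]=p^{2\ell}.\tag{1}$$

Hence $W_h=p^{2\ell}$ for every $h\ge1$. With $\ell=4$ and $p=1/16$, the delay chain has fifteen states and $W=2^{-32}$. A Chernoff bound at $z=17/16$ gives

$$G_{128}\ge1-(31/16)^8(16/17)^{128}>0.9.$$

### 5.2 One uncertain scalar attains the worst case

**Theorem 3 (Matching examples).** *For every $\varepsilon$ and $H$, there is a delay chain with $W\le\varepsilon$ and*

$$G_H\ge\begin{cases}\dfrac{e^{-J(H,m)}}{2000\,m^4},&H\le m,\\[2ex]1-7\exp\left\{-\dfrac{(H-m)^2}{6H}\right\},&H>m.\end{cases}$$

*For fixed $\delta>0$ and $H=\lceil(1+\delta)m\rceil$, it has $O_\delta(m)$ states as $\varepsilon\to0$.*

The proof of Theorem 1 suggests a timer with generating function proportional to $e^{n\arctan z}$. Its coefficients need not be nonnegative, so we use

$$F_n(z)=\frac{1+z}{(1-z)(1+z^2)}\,e^{n\arctan z}.\tag{2}$$

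All coefficients of $F_n$ are positive, and the exponential still cancels in $F_n(z)F_n(-z)$. Appendix C proves Lemma 2, Theorem 3, and the following consequence.

**Corollary 4 (Sharp threshold).** *As $\varepsilon\to0$, $G^*(H,\varepsilon)\to0$ if $H\le m-3m^{1/3}(\ln m)^{2/3}$, and $G^*(H,\varepsilon)\to1$ if $(H-m)/\sqrt m\to\infty$. In particular, for fixed $c>0$,*

$$G^*\big(\lfloor c\ln(1/\varepsilon)\rfloor,\varepsilon\big)\longrightarrow\begin{cases}0,&c<2/\pi,\\1,&c>2/\pi.\end{cases}$$

### 5.3 Complete count tests have the same threshold

Take $\mathcal E=\{0,1\}^k$, initial state $0^k$, and $L(x)=|x|/k$. The *count class* of a kernel $K$ consists of all kernels that have the same next-count law as $K$ at every input. No supports are declared.

**Theorem 5 (Attainment by a positive record update).** *Fix $\delta>0$ and let $H=\lceil(1+\delta)m\rceil$. As $\varepsilon\to0$, there are strictly positive kernels on $k=O_\delta(m)$ records whose count classes satisfy*

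$$W\le\varepsilon,\qquad G_H=1-o(1).$$

*Every compatible frozen risk at horizon $H$ is $1/2+o(1)$.*

A direct encoding has an obstacle. A frozen kernel can store a clock in the pattern of errors without changing their count. We prevent this by placing the choice at the all-error state, whose count class has only one member. Appendix D gives the construction.

## 6 Which additional assumptions help?

**Theorem 6 (Dependence on the state count).** *Every $N$-state instance satisfies*

$$G_H\le3H(4e)^N(1+H/N)^{2N+3}\,W.\tag{3}$$

*For integers $\ell\ge1$ and $H>2\ell$, some instance with $3\ell+3$ states has $G_H\ge1/2$ and $W=(2\ell/H)^{2\ell}$. Consequently, for $6\le N\le H$, the infimum of $W$ over $N$-state instances with $G_H\ge1/2$ is*

$$\exp\{-\Theta(N\ln(1+H/N))\},$$

*with absolute implied constants.*

In particular, frozen width $e^{-\Omega(H)}$ together with DP width $1/2$ requires $\Omega(H)$ states. The state count in Theorem 3 therefore has optimal order.

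**Proposition 7 (Two changes to the hypothesis).**

*(a) If $W_h\le\varepsilon$ for all $h\le H'$, where $H'\ge1$, then Theorem 1 holds with an extra factor $\varepsilon^{-H/H'}$.*

*(b) If $W_h\le\varepsilon$ for all $h\le H$ from every initial state, then $G_H\le4H\varepsilon$.*

Part (a) allows agreement to be checked on a finite range of horizons. Part (b) shows that the exponential loss depends on fixing the initial law. Both statements and Theorem 6 are proved in Appendix E.

## 7 Discussion

If frozen risk is identified exactly at every horizon, the DP interval is a point. This implication is exponentially ill-conditioned. In the worst case, each further decimal digit of frozen precision buys only about $(2/\pi)\ln10\approx1.47$ more steps of useful propagation. A longer guarantee needs more information, such as a small state count or agreement from every initial state, or a propagation method that uses stationarity.

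Two finer questions remain. We do not determine the exact scale of the transition in Corollary 4. For fixed $N$, we locate the degree of the polynomial amplification only between $2N/3-O(1)$ and $2N+4$.

## A Sources of the ingredients

Replacing a time-varying rule by a stationary rule with the same discounted occupancy is standard (Puterman, 1994, Section 6.9). Together with uniqueness of power series, it already shows that $W=0$ implies $G_H=0$. The telescoping identity below is also standard and appears in a related form in Anonymous (2027).

Lemma 10 belongs to the family of inequalities comparing a product of norms with the norm of a product (Mahler, 1960; Pritsker & Ruscheweyh, 2009; Pritsker, 2013). Its constant is the one in the harmonic Schwarz lemma (Axler et al., 2001). The proof of (3) uses Mahler's argument.

The coefficients of $e^{n\arctan z}/(1+z^2)$ are Meixner–Pollaczek polynomials in $n$; see Bizeul & Klartag (2025) for this generating function. Obtaining positivity by summing orthogonal polynomials is a classical idea (Askey & Gasper, 1976). The cancellation in (1) is the familiar one for the generating function of Schur's $Q$-functions.

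We claim no novelty for these tools. The new results are the comparisons between the two widths and the chains that attain them.

## B Proof of the width bound

Write $\|f\|_\rho=\max_{|z|=\rho}|f(z)|$. For $K,Q\in\mathcal C$, define

$$A_x(z)=\sum_{t\ge0}(\mu K^t)(x)\,z^t,\qquad B_x(z)=\sum_{j\ge0}\big((Q-K)K^jL\big)(x)\,z^j.$$

The coefficients of $A_x$ are nonnegative, and those of $B_x$ lie in $[-1,1]$. Thus, for $0<\rho<1$,

$$\sum_x\|A_x\|_\rho=\frac1{1-\rho},\qquad \|B_x\|_\rho\le\frac1{1-\rho}.\tag{4}$$

### B.1 Frozen agreement controls the norm of a product

**Lemma 8.** *For all $K,Q\in\mathcal C$ and $0<\rho<1$,*

$$\sum_x\|A_xB_x\|_\rho\le\frac{4W}{(1-\rho)^3}.$$

*Proof.* Let $c_{x,h}$ be the coefficient of $z^{h-1}$ in $A_xB_x$. Fix $S\subseteq\mathcal E$. Let $K_\tau$ have the rows of $(1-\tau)K+\tau Q$ on $S$ and the rows of $K$ elsewhere. Then $K_\tau\in\mathcal C$ for $0\le\tau\le1$.

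The polynomial $f(\tau)=\mu K_\tau^hL$ has degree at most $h$, and the product rule gives $f'(0)=\sum_{x\in S}c_{x,h}$. On $[0,1]$ it stays within $W/2$ of a constant.

Markov's polynomial inequality states that $\max_{[0,1]}|g'|\le2h^2\max_{[0,1]}|g|$ for real polynomials of degree at most $h$ (Borwein & Erdélyi, 1995). Hence $|f'(0)|\le h^2W$. Taking $S=\{x:c_{x,h}>0\}$ and then its complement gives $\sum_x|c_{x,h}|\le2h^2W$. The claim follows because $\sum_{h\ge1}h^2\rho^{h-1}=(1+\rho)/(1-\rho)^3$. □

### B.2 A product of norms controls the DP width

**Lemma 9.** *For $0<\gamma<1$, put $\Lambda(\gamma)=\sup_{K,Q\in\mathcal C}\sum_x\|A_x\|_\gamma\|B_x\|_\gamma$. Then*

$$G_H\le W+2H\gamma^{-H}\Lambda(\gamma).$$

*Proof.* Extend any $P_1,\dots,P_H\in\mathcal C$ to an infinite sequence in $\mathcal C$. Put $\mu_t=\mu P_1\cdots P_t$ and $d=\sum_{t\ge0}\gamma^t\mu_t$. When $d(x)>0$, define

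$$K(x,\cdot)=\frac1{d(x)}\sum_{t\ge0}\gamma^t\mu_t(x)P_{t+1}(x,\cdot).$$

Otherwise choose any row in $\mathcal Q_x$. The row sets are closed and convex, so $K\in\mathcal C$. By construction $d=\mu+\gamma dK$, so $d(x)=A_x(\gamma)$. In particular,

$$\mu_t(x)\le\gamma^{-t}\|A_x\|_\gamma.$$

Now telescope:

$$\mu_HL-\mu K^HL=\sum_{t=0}^{H-1}\mu_t(P_{t+1}-K)K^{H-1-t}L.\tag{5}$$

In term $t$, take $Q=P_{t+1}$. Cauchy's coefficient estimate gives

$$\big|\big((Q-K)K^{H-1-t}L\big)(x)\big|\le\gamma^{-(H-1-t)}\|B_x\|_\gamma.$$

Each term of (5) is therefore at most $\gamma^{-H}\Lambda(\gamma)$ in absolute value. Every time-varying risk lies within $H\gamma^{-H}\Lambda(\gamma)$ of some frozen risk, and frozen risks differ by at most $W$. □

### B.3 Comparing the two products

For $0<r<1$, put $\kappa(r)=1-\frac4\pi\arctan r\in(0,1)$.

**Lemma 10.** *If $f,g$ are analytic in a neighborhood of $\{|z|\le\rho\}$, then*

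$$\|f\|_{r\rho}\|g\|_{r\rho}\le\|fg\|_\rho^{\kappa(r)}\big(\|f\|_\rho\|g\|_\rho\big)^{1-\kappa(r)}.$$

*Proof.* We may assume that neither function is identically zero, and rescale so that $\rho=1$ and $\|f\|_1=\|g\|_1=1$. Let $z_1,z_2$ maximize $|f|,|g|$ respectively on $|z|=r$. Their Poisson kernels are $\Pi_i(\omega)=(1-r^2)/|\omega-z_i|^2$. Integrals below use normalized length on the unit circle.

The functions $\ln|f|$ and $\ln|g|$ are subharmonic and nonpositive. Hence

$$\begin{aligned}\ln|f(z_1)g(z_2)|&\le\int\big(\Pi_1\ln|f|+\Pi_2\ln|g|\big)\\&\le\int\min(\Pi_1,\Pi_2)\ln|fg|\le\ln\|fg\|_1\int\min(\Pi_1,\Pi_2).\end{aligned}$$

Because $|z_1|=|z_2|$, the minimum equals $\Pi_1$ on one semicircle and $\Pi_2$ on the other. In the angle $\vartheta$ measured from $z_i$, the kernel is $1+2\sum_{j\ge1}r^j\cos j\vartheta$ and decreases with $|\vartheta|\le\pi$. Its integral over any semicircle is thus at least its integral over $|\vartheta|\ge\pi/2$, which is

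$$\frac12-\frac2\pi\sum_{j\ge1}\frac{r^j\sin(j\pi/2)}{j}=\frac12-\frac2\pi\arctan r.$$

So $\int\min(\Pi_1,\Pi_2)\ge\kappa(r)$. Since $\ln\|fg\|_1\le0$, the result follows. □

### B.4 Choosing the radii

Differentiation verifies that

$$\frac\pi2-2\arctan e^{-s}=\int_0^s\operatorname{sech}v\,dv.\tag{6}$$

*Proof of Theorem 1.* Lemma 10, Hölder's inequality over $x$, Lemma 8, and (4) give

$$\Lambda(r\rho)\le\left(\frac{4\varepsilon}{(1-\rho)^3}\right)^{\kappa(r)}\left(\frac1{(1-\rho)^2}\right)^{1-\kappa(r)}\le\frac{4\varepsilon^{\kappa(r)}}{(1-\rho)^3}.$$

Take $\rho=H/(H+1)$, so that $\rho^{-H}\le e$. Lemma 9 with $\gamma=r\rho$ yields

$$G_H\le\varepsilon+8eH(H+1)^3r^{-H}\varepsilon^{\kappa(r)}\le22(H+1)^4r^{-H}\varepsilon^{\kappa(r)}.$$

For $r=e^{-s}$, identity (6) gives

$$r^{-H}\varepsilon^{\kappa(r)}=\exp\left\{-\int_0^s(m\operatorname{sech}v-H)\,dv\right\}.$$

If $H<m$, choose $s=\operatorname{arcosh}(m/H)$. The integral is then the area of $\{(v,u):v\ge0,\ H\le u\le m\operatorname{sech}v\}$, which equals $J(H,m)$. If $H=m$, the claimed bound exceeds one. □

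The same area computation, starting from $u=0$, gives the first relation below. The second follows from $\operatorname{sech}v\ge1-v^2/2$, which implies $\operatorname{arcosh}(m/u)\ge\sqrt{2(1-u/m)}$:

$$\int_0^m\operatorname{arcosh}(m/u)\,du=\frac{\pi m}2,\qquad J(H,m)\ge\frac{2\sqrt2}3\,\frac{(m-H)^{3/2}}{\sqrt m}.\tag{7}$$

## C Proofs for the delay chains

### C.1 The two widths

*Proof of Lemma 2.* Let $\theta_t$ be the parameter used in the transition from time $t$. The chain visits $w_0$ exactly once, at time $T$. It receives a sign with conditional mean $\theta_T$ at time $T+1$, independently of the second timer. That sign is visible from time $T+T'+1$. The risk at horizon $h$ is therefore

$$\frac12+\frac12\,\mathbb E\big[\theta_T(-1)^{h-1-T}\mathbf 1\{T+T'<h\}\big].$$

The frozen extrema occur at $\theta_t\equiv\pm1$. The time-varying extrema occur at $\theta_t=\pm(-1)^t$. □

### C.2 The proposed timer has positive probabilities

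**Lemma 11.** *Let $n>0$ be real and write $F_n(z)=\sum_{t\ge0}U_tz^t$ for the function in (2). Every $U_t$ is positive. For $0\le t\le n/2$,*

$$U_t\ge\exp\sum_{i=1}^t\operatorname{arcosh}\frac n{2i}.$$

*Proof.* Let $Y(z)=e^{n\arctan z}/(1+z^2)=\sum_ty_tz^t$. All sequences are taken to vanish at negative indices. The equation $((1+z^2)Y)'=nY$ gives

$$y_0=1,\qquad y_{t+1}+y_{t-1}=\lambda_ty_t,\qquad\lambda_t=\frac n{t+1}\quad(t\ge0).$$

Put $S_t=y_0+\dots+y_t$. Since $F_n=(1+z)Y/(1-z)$, we have $U_t=S_t+S_{t-1}$. Consequently

$$U_{t+1}-U_{t-1}=y_{t+1}+2y_t+y_{t-1}=(2+\lambda_t)(S_t-S_{t-1}).$$

Multiplying by $U_t$ gives

$$U_{t+1}U_t-U_tU_{t-1}=(2+\lambda_t)(S_t^2-S_{t-1}^2).$$

Summation by parts now yields

$$U_{t+1}U_t=(2+\lambda_t)S_t^2+\sum_{i=0}^{t-1}(\lambda_i-\lambda_{i+1})S_i^2.$$

The right side is positive because $S_0=1$ and the $\lambda_i$ are positive and strictly decreasing. Since $U_0=1$, all $U_t$ are positive.

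For $1\le i\le n/2$, let $\alpha_i=\operatorname{arcosh}(n/(2i))$. We show by induction that $y_i\ge e^{\alpha_i}y_{i-1}>0$. For $i=1$, this follows from $y_1=2\cosh\alpha_1$. For larger $i$, since $\alpha_{i-1}\ge\alpha_i$,

$$\frac{y_i}{y_{i-1}}=2\cosh\alpha_i-\frac{y_{i-2}}{y_{i-1}}\ge2\cosh\alpha_i-e^{-\alpha_{i-1}}\ge e^{\alpha_i}.$$

Thus $y_0,\dots,y_t$ are positive when $t\le n/2$, and $U_t\ge y_t\ge e^{\alpha_1+\dots+\alpha_t}$. □

### C.3 Attaining the bound

*Proof of Theorem 3.* For a real $n>m$ to be chosen below, set

$$s=\frac\pi2\left(1-\frac mn\right),\qquad\rho=e^{-s}\in(1/5,1).$$

By (6), $2n\arctan\rho\ge n(\pi/2-s)=\ln(1/\varepsilon)$. Lemma 11 lets us define independent variables $X,X'$ with

$$\Pr(X=t)=\Pr(X'=t)=\frac{U_t\rho^t}{F_n(\rho)}.$$

**Cancellation.** Since $F_n(z)F_n(-z)=(1+z^2)^{-2}$,

$$\mathbb E[(-1)^Xz^{X+X'}]=\frac1{F_n(\rho)^2(1+\rho^2z^2)^2}.$$

The absolute values of these coefficients sum to

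$$\frac1{F_n(\rho)^2(1-\rho^2)^2}=\left(\frac{1+\rho^2}{(1+\rho)^2}\right)^2e^{-2n\arctan\rho}\le\left(\frac{13}{18}\right)^2\varepsilon<\frac{2\varepsilon}3.\tag{8}$$

**An exponential moment.** On $[0,1]$, the function $(1+z)/(1+z^2)$ lies in $[1,5/4]$. Also $(1-\rho)/(1-\sqrt\rho)\le2$, and (6) gives $\arctan\sqrt\rho-\arctan\rho\le s/4$. Therefore

$$\mathbb Ee^{sX/2}=\frac{F_n(\sqrt\rho)}{F_n(\rho)}\le\frac52e^{ns/4}.\tag{9}$$

**A finite timer.** Put

$$M=\left\lceil\frac n2+\frac2s\ln\frac{30}\varepsilon\right\rceil,\qquad T=\min(X,M),\qquad T'=\min(X',M),\tag{10}$$

and use the countdown timer for $T$. By (9), $\Pr(X>M)\le\varepsilon/12$. Truncation therefore changes the signed expectation in Lemma 2 by at most $4\Pr(X>M)\le\varepsilon/3$. Together with (8), this gives

$$W\le\varepsilon,\qquad G_H\ge\Pr(X+X'<H).$$

**The case $H>m$.** Choose $n=(H+m)/2$, so that $s=\frac\pi2\frac{H-m}{H+m}$. By (9),

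$$\Pr(X+X'\ge H)\le\frac{25}4e^{-s(H-n)/2}=\frac{25}4\exp\left\{-\frac{\pi(H-m)^2}{8(H+m)}\right\}\le7e^{-(H-m)^2/(6H)}.$$

When $H=(1+\delta)m+O(1)$ and $m\to\infty$, the parameter $s$ is bounded away from zero. Equation (10) then gives $M=\Theta_\delta(m)$.

**The case $H\le m$.** Here $m\ge1$. Choose $n=m+1$, so that $s=\pi/(2n)$, and put $t=\lfloor(H-1)/2\rfloor$. Then $2t<H\le2t+2$, and $G_H\ge\Pr(X=t)^2$.

Let $\phi(u)=\operatorname{arcosh}(m/u)$ on $(0,m]$ and $\phi(u)=0$ for $u>m$. This function is nonincreasing, and

$$\int_0^2\phi\le\int_0^2\ln(2m/u)\,du=2\ln m+2.$$

Lemma 11 and (7) give

$$2\ln U_t\ge2\sum_{i=1}^t\phi(2i)\ge\int_2^{2t+2}\phi\ge\frac{\pi m}2-J(H,m)-2\ln m-2.$$

Next, $\rho^{2t}\ge\rho^n=e^{-\pi/2}$. Since $s\le\pi/4$, we also have $1-\rho\ge s/2\ge\pi/(8m)$, and so $F_n(\rho)\le(10m/\pi)e^{\pi n/4}$. Combining these estimates,

$$G_H\ge\frac{U_t^2\rho^{2t}}{F_n(\rho)^2}\ge\frac{\pi^2}{100e^{\pi+2}}\,\frac{e^{-J(H,m)}}{m^4}\ge\frac{e^{-J(H,m)}}{2000m^4}.\qquad\square$$

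*Proof of Corollary 4.* If $H\le m-3m^{1/3}(\ln m)^{2/3}$, then (7) gives $J(H,m)\ge2\sqrt6\ln m$. Since $2\sqrt6>4$, the bound in Theorem 1 tends to zero. If $(H-m)/\sqrt m\to\infty$, then $(H-m)^2/H\to\infty$, and Theorem 3 applies. □

## D Realization by complete count laws

*Proof of Theorem 5.* Take the countdown timer constructed in Appendix C.3 for tolerance $\varepsilon/2$ and horizon $H-2$. These changes shift $m$ and $H$ by constants. Thus $M=\Theta_\delta(m)$ and $\Pr(T+T'<H-2)=1-o(1)$.

**Encoding.** Put $k=6M+6$. There are $3M+1$ pairs of counts $\{c,k-c\}$ with $2\le c<k/2$. Assign one pair to each $w_i$ and each $(\sigma,i)$ with $i\ge1$, and the remaining pair to a new sink. To *enter* one of these labels means to choose each of its two counts with probability $1/2$. The expected loss on entry is then $1/2$.

Assign the single counts $k$, $k-1$, and $1$ to $w_0$, $(+1,0)$, and $(-1,0)$ respectively. Define a next-count law $q_x$ at every input $x$ by the following table.

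| Count of input $x$ | Next count |
|---|---|
| $0$ | enter $w_i$, with $i$ drawn from the law of $T$ |
| assigned to $w_i$, $i\ge1$ | enter $w_{i-1}$ |
| $k$ | $k/2$ |
| $k/2$ | enter $(2x_1-1,i)$, with $i$ drawn from the law of $T'$ |
| assigned to $(\sigma,i)$ | enter $(-\sigma,\max(i-1,0))$ |
| assigned to the sink | enter the sink |

Consider any sequence of kernels with these count laws, starting from $0^k$. The error pattern affects the next-count law only at count $k/2$. That count is visited once, immediately after the single state $1^k$, which is visited at time $T+1$.

Let $\theta_t$ be the mean of $2x_1-1$ for an output $x$ drawn from the row used at $1^k$ at time $t+1$. Every sequence $(\theta_t)$ in $[-1,1]$ is feasible, and frozen kernels give exactly the constant sequences. For $h\ge1$, the risk is

$$R_h=\frac12+\frac12\Pr(T=h-1)+\left(\frac12-\frac1k\right)\mathbb E\big[\theta_T(-1)^{h-3-T}\mathbf 1\{T+T'<h-2\}\big].$$

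Both widths vanish for $h\le2$. Afterwards they equal $1-2/k$ times the widths of the delay chain at horizon $h-2$. Hence $W\le\varepsilon/2$ and $G_H=1-o(1)$. Since $\Pr(T=H-1)=o(1)$, every frozen $R_H$ is $1/2+o(1)$.

**Strict positivity.** Let $q_\dagger$ be the law of entering the sink, and let $u$ be uniform on $\{0,\dots,k\}$. With $\eta=\varepsilon/2$, replace $q_x$ by

$$q'_x=(1-\eta)q_x+\eta\{(1-\eta)q_\dagger+\eta u\}.$$

Every count now has positive probability. Spreading its mass uniformly over its patterns defines a strictly positive kernel $K$.

A kernel in the count class of $K$ is specified by its conditional pattern laws given the input and next count. Combining those conditional laws with $q_x$ gives a kernel in the preceding class, and every kernel in that class arises this way.

Generate each count by first tossing an independent $\eta$-coin, which selects the law in braces. If that law is never selected through time $h$, the conditional risk is the corresponding $R_h$. Otherwise, its last selection uses $q_\dagger$ with probability $1-\eta$, and the expected terminal loss is then $1/2$. The new risk is therefore

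$$(1-\eta)^hR_h+\{1-(1-\eta)^h\}\frac{1-\eta}2+\xi,\qquad0\le\xi\le\eta.$$

Every frozen width is thus at most $\varepsilon/2+\eta=\varepsilon$. Because $H\eta\to0$, risks at horizon $H$ change by $o(1)$ uniformly. This proves the remaining claims. □

## E State counts and alternative hypotheses

*Proof of Theorem 6.* Fix $0<\gamma<1$, and let $\mathsf M(f)$ be the geometric mean of $|f|$ on $|z|=\gamma$. It is multiplicative and at most $\|f\|_\gamma$. Jensen's formula gives $\mathsf M(z-z_0)=\max(\gamma,|z_0|)$. Factoring therefore shows that $\|f\|_\gamma\le2^j\mathsf M(f)$ for every polynomial of degree at most $j$.

By Cramer's rule, $A_x$ and $B_x$ have numerators of degree at most $N-1$ over the common denominator $D(z)=\det(I-zK)$. All eigenvalues of $K$ have modulus at most one. Thus $\mathsf M(D)=1$ and $|D|\ge(1-\gamma)^N$ on $|z|=\gamma$. It follows that

$$\|A_x\|_\gamma\|B_x\|_\gamma\le\frac{4^{N-1}}{(1-\gamma)^{2N}}\mathsf M(A_xB_x)\le\frac{4^{N-1}}{(1-\gamma)^{2N}}\|A_xB_x\|_\gamma.$$

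Lemma 8 gives $\Lambda(\gamma)\le4^N(1-\gamma)^{-2N-3}W$. Choose $\gamma=H/(H+N)$, so that $\gamma^{-H}\le e^N$. Lemma 9 now proves (3).

For the example, use the timer in (1) with $p=2\ell/H$. It has $W=p^{2\ell}$. Each stage has mean duration $(1-p^2)/(2p)$, so $\mathbb E(T+T')\le\ell/p=H/2$. Hence $G_H=\Pr(T+T'<H)\ge1/2$.

Finally, suppose $6\le N\le H$. If $G_H\ge1/2$, then (3) and $H\le(1+H/N)^N$ give $\ln(1/W)=O(N\ln(1+H/N))$. Conversely, take $\ell=\lfloor N/3\rfloor-1\ge N/8$ and pad the example with unreachable states. Then

$$\ln(1/W)=2\ell\ln\frac H{2\ell}\ge\frac N4\ln\frac{3H}{2N}\ge\frac N8\ln(1+H/N).\qquad\square$$

*Proof of Proposition 7.* For (a), put $\beta=\varepsilon^{1/H'}$ and add an absorbing state of loss zero. Let every original state move there with probability $1-\beta$ and otherwise use one of its original rows. Both widths at horizon $h$ are multiplied by $\beta^h$. The new instance has $W\le\varepsilon$, because $\beta^h\le\varepsilon$ for $h>H'$. Apply Theorem 1 and divide by $\beta^H$.

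For (b), fix one $K\in\mathcal C$. For $P\in\mathcal C$ and $0\le j<H$, the vector

$$(P-K)K^jL=(P^{j+1}-K^{j+1})L-P(P^j-K^j)L$$

has sup norm at most $2\varepsilon$. Identity (5), which holds for any $K$, then places every time-varying risk within $2H\varepsilon$ of $\mu K^HL$. □
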